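# The Sample Complexity of Generalized Independent Component Analysis Over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized independent component analysis (ICA) looks for an invertible map that makes the components of a finite-alphabet random vector as independent as possible. Suppose that the vector really is a mixture of independent sources, under an arbitrary unknown bijection. How many samples does it take to recover the sources?

We show that for many generic sources with joint entropy $H$, the answer is $e^{3H}$, the cube of the number of typical words. The threshold is sharp and has a Gaussian transition window. It is attained by a blind algorithm that runs in nearly linear time in the sample size. For a fixed number $d$ of sources with random distributions on a large alphabet of size $q$, the answer is $q^{3d}$ up to logarithmic factors.

For many sources the transition is all-or-nothing. Between $e^{H}$ and $e^{3H}$ samples, the usual ICA criterion returns components whose total correlation is exponentially small, although each of them is nearly independent of almost every true source.

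## 1. Introduction

In Independent Component Analysis one sees a mixture of several independent signals and tries to get the signals back. Most methods, over the reals and over finite fields, assume that the mixture belongs to a small known family, such as the linear maps.

Painsky, Rosset and Feder (2016) and Painsky (2016), following Barlow et al. (1989), removed this assumption for finite alphabets. They allow any permutation of the words. When independent binary sources exist, they recover them from the exact word probabilities, and they note that the procedure is not robust to estimation errors (Painsky, 2016, Section 3.3). In a source separation experiment, they take a small total correlation as evidence that the sources were found (Section 3.7).

In this work we ask how much data such a separation requires, and whether a small total correlation indicates that it has happened.

A short heuristic suggests the answer. An arbitrary permutation erases everything about a word except its probability. There may be $1/\tau$ words of probability about $\tau$, so their log-probabilities are about $\tau$ apart. From $n$ samples we measure each of them with error $(n\tau)^{-1/2}$. A word should therefore be recognizable when $n\tau^3\gg1$.

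The difficulty is that the learner has no list of probabilities to compare with. It must discover the product structure in an unlabeled set of numbers, whose noise is only slightly smaller than their average spacing.

In Section 4 we give an algorithm that does this, with a guarantee that has no explicit dependence on the alphabet size. In Section 5 we prove a matching lower bound, which holds for every source distribution, even a known one. Section 6 derives the thresholds $e^{3H}$ and $q^{3d}$. In Section 7 we show that independence is reached at $e^{H}$ samples, long before separation.

## 2. Overview of Related Work

One line of work restricts the mixture. Over the reals a restriction or side information is necessary (Hyvärinen and Pajunen, 1999), and Jiang (2026) gives finite-sample bounds with auxiliary variables. Yeredor (2011) treats linear mixtures over prime fields.

Behr and Munk (2017) and Behr, Holmes and Munk (2018) treat real linear mixtures of finite-alphabet sources. Like the binary algorithm of Painsky, Rosset and Feder, they read off parameters one at a time from the end of a sorted list of sums. Their stability result assumes a minimal gap between all the sums. We borrow the idea of starting from the end of the list, but we assume no such gap, and we must also find which symbols belong to the same source.

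A second line of work estimates permutations. Dyer and Owen (2012) determine how many Zipf-distributed items are correctly ranked by their counts. Kunisky and Niles-Weed (2022) match $M$ known random points to noisy copies. On the line, maximum likelihood matches almost all of them exactly when the noise is $o(1/M)$. This is the counterpart of our heuristic when the source distribution is given.

Our notion of a generic source comes from smoothed analysis (Spielman and Teng, 2004), in the bounded-density form of Beier and Vöcking (2004). Grouping Poisson means on a square-root scale is familiar from the study of profiles (Acharya, Das and Orlitsky, 2012). Section 7 uses the idea that a random subset sum acts as a hash function (Impagliazzo and Naor, 1996).

To our knowledge, neither an upper nor a lower bound on the sample size was previously given for separation under an arbitrary bijection.

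## 3. Problem Formulation

Let $\mathcal A=\{0,\dots,q-1\}$, and call the elements of $\mathcal A^d$ *words*, where $d,q\ge2$. Entropies are in nats. The sources $S=(S_1,\dots,S_d)$ are independent, with law $p(s)=\prod_j\pi_j(s_j)$. The mixture is $X=f(S)$, where $f$ is an unknown permutation of $\mathcal A^d$.

A *learner* sees $n$ independent copies of $X$ and returns a permutation $g$. For a fresh copy of $X$ we write $Y=g(X)$. Its total correlation is $C(Y)=\sum_jH(Y_j)-H(Y)$.

As always in ICA, the order of the sources and the names of their symbols cannot be recovered. Let $\Psi$ be the group of these relabelings, and let $L=\ln|\Psi|=\ln\big(d!\,(q!)^d\big)$. The *accuracy* of $g$ is

$$\operatorname{acc}(g)=\max_{\psi\in\Psi}\sum_s p(s)\,\mathbf 1\{\psi(g(f(s)))=s\}.$$

Some genericity is needed, since $f$ can exchange any two equally likely words without changing the law of $X$. Write $\pi_j(a)\propto e^{\theta_{j,a}}$.

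**Definition.** The sources are *$\phi$-generic* if the $\theta_{j,a}$ are independent random variables, each confined to an interval of length $1/d$ and having density at most $\phi$.

For example, start from any positive laws and add independent noise, uniform on $[0,1/\phi]$ with $\phi\ge d$, to each log-probability.

We fix one realization $\bar p$ for reference. Each $\ln\pi_j(a)$ varies by at most $2/d$, so

$$e^{-2}\le p(s)/\bar p(s)\le e^2\qquad\text{for all } s. \tag{1}$$

For random sources, expectations and probabilities include the draw of $\theta$. Our object of study is

$$A_n=\sup_{\text{learners}}\ \min_f\ \mathbb E\operatorname{acc}(g),$$

which is nondecreasing in $n$.

## 4. Source Separation via Level Shifts

### 4.1 The Algorithm

In this section we refer to the symbols of each source by their ranks, with $0$ the most likely. Put $w_{j,a}=\ln\big(\pi_j(0)/\pi_j(a)\big)$. The *level* of a word is

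$$\ell(s)=\ln\frac{\max p}{p(s)}=\sum_j w_{j,s_j}.$$

Let $[j,a]$ be the word with symbol $a$ in position $j$ and $0$ elsewhere.

For example, let $d=2$, $w_1=(0,2,9)$ and $w_2=(0,3,20)$. The levels are

$$0,\ 2,\ 3,\ 5,\ 9,\ 12,\ 20,\ 22,\ 29.$$

The smallest positive level is $w_{1,1}=2$. The levels that stay in the list when we add $2$ are $0,3,20$, and these belong to the words with $s_1=0$. The levels that stay when we subtract $2$ belong to the words with $s_1=1$. The smallest remaining level is $w_{1,2}=9$.

With noisy levels, a shift sometimes lands on the list by accident. We guard against this by using several shifts at once. Let

$$r=\min\{q-1,\ 2\lceil\log_2n\rceil\},$$

and call the symbols of ranks $0,\dots,r$ *leaders*. Let $\Gamma$ be a deterministic bound on the ratio between the probabilities of two leaders of the same source. For a Zipf law with a fixed exponent, for instance, $\Gamma$ is a power of $\log n$.

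Given a cutoff $\tau\in(0,1]$, set

$$\tau_1=\frac{\tau}{4\Gamma^2},\qquad \sigma=20\sqrt{\frac{\ln n}{n\tau_1}}.$$

Let $\hat p$ be the empirical distribution, and let $\hat\ell(x)=\ln(\max\hat p/\hat p(x))$. A real number is *present* if it is within $3\sigma$ of some $\hat\ell(x)$, and *absent* otherwise. Let $\mathcal D$ be the set of words $x$ with $\hat p(x)\ge\tau/(2\Gamma)$ such that no other word has empirical level within $8\sigma$ of $\hat\ell(x)$.

**Algorithm 1.**

1. *Leaders.* For $j=1,\dots,d$, do the following.
   - (a) Let $u_{j,1}$ be the least positive $\hat\ell(x)$ among the $x\in\mathcal D$ that pass the tests $T_1,\dots,T_{j-1}$.
   - (b) For $k=2,\dots,r$, let $u_{j,k}$ be the least $\hat\ell(x)$ among the $x\in\mathcal D$ for which $\hat\ell(x)+u_{j,1}$ and all of $\hat\ell(x)-u_{j,i}$, $1\le i<k$, are absent.
   - (c) Say that $x$ *passes $T_j$* if, for all $1\le i\le r$, the number $\hat\ell(x)+u_{j,i}$ is present and $\hat\ell(x)-u_{j,i}$ is absent.
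2. *Alphabets.* Let $G_j$ consist of the words of $\mathcal D$ that pass every $T_h$ with $h\ne j$. Number its elements $0,1,\dots$.
3. *Decoding.* A word $x$ with $\hat p(x)\ge\tau/2$ *matches* a tuple $(x_1,\dots,x_d)\in\prod_jG_j$ if $|\hat\ell(x)-\sum_j\hat\ell(x_j)|\le(d+1)\sigma$. When a word and a tuple match only each other, let $g(x)$ be the list of the numbers of $x_1,\dots,x_d$.

The table built in Step 3 is extended to a permutation in any fixed way. If a step cannot be carried out, the algorithm returns the identity.

### 4.2 Performance Guarantee

**Theorem 1.** *There is an absolute constant $K$ such that, for $\phi$-generic sources, every $f$, every $n\ge3$ and every $\tau\in(0,1]$, Algorithm 1 satisfies*

$$\mathbb E\operatorname{acc}(g)\ \ge\ P\big(p(S)\ge\tau\big)-\frac{K\phi\,(d\,\Gamma\ln n)^4}{\sqrt{n\tau^3}}.$$

To prepare the proof, set

$$\Delta=10d\sigma,\qquad N=e^2\Gamma/\tau_1,\qquad \kappa=N\phi\Delta.$$

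By (1), there is a deterministic set $\mathcal W$ of at most $N$ words that contains every word with $p(s)\ge\tau_1/\Gamma$.

We have $\kappa=O\big(\phi d\Gamma^4\sqrt{\ln n/(n\tau^3)}\big)$, so it suffices to prove the theorem with the error term $O(d^3r^3\kappa)$. We may then assume that $d^3r^3\kappa\le1/100$. In particular $\Delta\le1/100$. Note also that $dN/n\le\kappa$.

Call a word $t$ *clean* if:

- (i) no other word has level within $\Delta$ of $\ell(t)$;
- (ii) no word has level within $\Delta$ of $\ell(t)-w_{j,i}$, for any $j$ and any $1\le i\le r$ with $i\ne t_j$;
- (iii) no word has level within $\Delta$ of $\ell(t)+w_{j,1}$, for any $j$ with $t_j\ne0$.

The *probes* of a word $s$ are $s$ itself, the words $[j,s_j]$, and the words $[j,i]$ with $0\le i\le r$. We call $s$ *good* if $p(s)\ge\tau$ and all its probes are clean.

We need two lemmas, which are proved in the Appendix. The first says that most heavy words are good. The second rules out $r$ simultaneous accidents for all heavy words at once.

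**Lemma 1.** *For each fixed word $s$, given by the original names of its symbols,*

$$P\big(p(s)\ge\tau\text{ and $s$ is not good}\big)=O(d^3r^3\kappa).$$

**Lemma 2.** *With probability at least $1-\kappa$, the following holds for all $j$ and all words $s,s^1,\dots,s^r$ of probability at least $\tau_1$. If $s_j>r$ and $|\ell(s^i)-\ell(s)-w_{j,i}|\le\Delta$ for every $i$, then $s^i_j=i$ for some $i$.*

**Proof of Theorem 1.** We identify each word $s$ with its image $f(s)$.

*Estimation of the levels.* Let $\mathcal E$ be the event that $|\ln(\hat p(s)/p(s))|\le\sigma/2$ for every word with $\max\{p(s),\hat p(s)\}\ge\tau_1$.

At most $N$ words have $p(s)\ge\tau_1/e^2$. By Chernoff's bound, each has relative error above $\sigma/4$ with probability at most $2e^{-np(s)\sigma^2/48}\le2/n$. Any other word has $\hat p(s)\ge\tau_1$ with probability at most

$$\big(ep(s)/\tau_1\big)^{n\tau_1}\le e^{2-n\tau_1}p(s)/\tau_1.$$

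Since $n\tau_1\ge\ln n$, these bounds sum to at most $N/n$. Hence $P(\mathcal E^c)\le3\kappa$.

Assume from now on that $\mathcal E$ and the conclusion of Lemma 2 hold, and that some word is good. Then $|\hat\ell-\ell|\le\sigma$ on the words covered by $\mathcal E$. By (i), the probes of every good word lie in $\mathcal D$. Moreover, for $s\in\mathcal D$, $1\le i\le r$ and $u=\hat\ell([j,i])$:

- **(P1)** If some word has level exactly $\ell(s)\pm w_{j,i}$, then $\hat\ell(s)\pm u$ is present.
- **(P2)** If $\hat\ell(s)\pm u$ is present, then some word of probability at least $\tau_1$ has level within $6\sigma$ of $\ell(s)\pm w_{j,i}$.

Both follow from the triangle inequality. Indeed, each word involved has true or empirical probability at least $2\tau_1e^{-4\sigma}$, so $\mathcal E$ applies to it.

*Step 1 of the algorithm.* Order the sources so that $w_{1,1}<\dots<w_{d,1}$. We prove three claims by induction on $j$:

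1. $u_{j,i}=\hat\ell([j,i])$ for $1\le i\le r$.
2. Every clean $s\in\mathcal D$ with $s_j=0$ passes $T_j$.
3. Every $s\in\mathcal D$ that passes $T_j$ has $s_j=0$.

By induction, the words that compete in Step 1(a) vanish in the first $j-1$ positions, and $[j,1]$ is among them. The all-zero word does not compete, since it is clean and so has empirical level $0$. Every competitor therefore has level at least $w_{j,1}$. By (i), $[j,1]$ has the least empirical level.

In Step 1(b), (P1) excludes the words with $s_j=0$ and those with $1\le s_j<k$. Every competitor thus has level at least $w_{j,k}$. The word $[j,k]$ competes by (ii), (iii) and (P2), and it is selected by (i). This proves Claim 1.

Claim 2 follows from (P1), (P2) and (ii).

For Claim 3, let $s\in\mathcal D$ pass $T_j$. If $1\le s_j\le r$, then $\hat\ell(s)-u_{j,s_j}$ is present by (P1), a contradiction. If $s_j>r$, then (P2) supplies words $s^1,\dots,s^r$ as in Lemma 2, so $s^i_j=i$ for some $i$. Replace this symbol of $s^i$ by $0$. The resulting word differs from $s$, and its level is within $6\sigma$ of $\ell(s)$. Its empirical level is then within $8\sigma$ of $\hat\ell(s)$, which contradicts $s\in\mathcal D$.

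*Steps 2 and 3.* By Claim 3, $G_j$ contains only words of the form $[j,a]$. Each tuple in $\prod_jG_j$ therefore represents a word. The numbering of the sets $G_j$, together with the order of the sources, extends to a single relabeling in $\Psi$.

If $s$ is good, then $[j,s_j]\in G_j$ by Claim 2, and $s$ matches the tuple that represents it. Whenever a word $s'$ matches the tuple representing $s''$, we have

$$|\ell(s')-\ell(s'')|\le2(d+1)\sigma\le\Delta.$$

By (i), if one of $s',s''$ equals $s$, then both do. Hence all good words are decoded correctly.

Finally, by (1) and Lemma 1, the words that have $p(s)\ge\tau$ and are not good have expected total probability $O(d^3r^3\kappa)$. The two exceptional events add at most $4\kappa$. ∎

The algorithm is also fast. Each presence test is a binary search. In the situation of the proof, only tuples representing words of probability at least $\tau/4$ can be matched. These at most $4/\tau\le n$ tuples are listed by a depth-first search, which we abort if it finds more. The running time is $n\cdot\operatorname{poly}(d,\log q,\log n)$.

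## 5. Lower Bound on Source Separation

We now fix an arbitrary law $p$, reveal it to the learner, and draw $f$ uniformly at random. It is convenient to give the learner a Poisson number of samples, with mean $2n$. This supplies at least $n$ samples except with probability at most $e^{-n/4}$.

Call a word *light* if $p(s)\le\tau$. The next lemma says that light words of similar probability remain almost perfectly shuffled after the data are seen.

**Lemma 3.** *Partition the light words into bins, in each of which $\sqrt{2np(s)}$ varies by at most $\delta$. There are random subsets $U_B$ of the bins $B$, with union $U$, and a $\sigma$-field $\mathcal F$ that determines $g$ and all the sets $U_B$ and $f(U_B)$, such that:*

*(a) Each light word lies outside $U$ with probability at most $\delta$.*

*(b) Given $\mathcal F$, the restrictions of $f$ to the sets $U_B$ are independent uniform bijections onto the sets $f(U_B)$.*

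*(c) For any $M$ functions $\xi(s,x)\in[0,1]$ determined by $\mathcal F$, the sums $Z_\xi=\sum_{s\in U}p(s)\,\xi(s,f(s))$ satisfy*

$$\mathbb E\max_\xi\big(Z_\xi-\mathbb E[Z_\xi\mid\mathcal F]\big)\le\sqrt{2\tau\ln M}.$$

**Proof.** The counts of the words are independent Poisson variables with means $2np(s)$. Let $\lambda_-$ and $\lambda_+$ be the extreme means in a bin $B$, and let $\nu_B$ be the pointwise minimum of the two corresponding Poisson laws. Since $e^{-\lambda}\lambda^k$ is unimodal in $\lambda$, the law of every count in the bin is pointwise at least $\nu_B$. The Hellinger bound on total variation shows that the mass of $\nu_B$ is at least

$$1-\sqrt{1-e^{-(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2}}\ \ge\ 1-\delta.$$

We may therefore generate the counts as follows. Each word of $B$ independently joins $U_B$ with probability equal to this mass, and its count is then drawn from the normalized $\nu_B$. Otherwise its count is drawn from the normalized remainder of its own law. This proves (a).

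Let $\mathcal F$ be generated by the sample, the learner's randomness, the sets $U_B$ and $f(U_B)$, and the values of $f$ outside $U$. Given the sets $U_B$, composing $f$ with permutations of these sets does not change the law of the sample. Since $f$ is uniform, (b) follows.

For (c), condition on $\mathcal F$ and reveal $f(s)$, $s\in U$, in decreasing order of $p(s)$. The completions that follow two possible values of $f(s)$ can be coupled by a transposition. This changes only the terms of $s$ and of one later word. The martingale increment at $s$ thus ranges over an interval of length at most $2p(s)$. Hoeffding's lemma gives

$$\mathbb E\,e^{t(Z_\xi-\mathbb E[Z_\xi\mid\mathcal F])}\le e^{t^2\sum_{s\in\text{light}}p(s)^2/2}\le e^{t^2\tau/2},$$

and the sub-Gaussian maximal inequality completes the proof. ∎

**Theorem 2.** *For every $p$, every learner with $n$ samples, every $\tau>0$ and uniformly random $f$,*

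$$\mathbb E\operatorname{acc}(g)\ \le\ P\big(p(S)>\tau\big)+2(2n\tau^3)^{1/4}+\tau+\sqrt{2\tau L}+e^{-n/4}.$$

**Proof.** Let $\delta=(2n\tau^3)^{1/4}$, and bin the light words by the value of $\lfloor\sqrt{2np(s)}/\delta\rfloor$. There are at most $\sqrt{2n\tau}/\delta+1$ bins.

Apply Lemma 3 to the functions $\xi_\psi(s,x)=\mathbf 1\{\psi(g(x))=s\}$, $\psi\in\Psi$. By (b), each bin contributes at most $\tau$ to $\mathbb E[Z_{\xi_\psi}\mid\mathcal F]$. The total is at most $\delta+\tau$. By (c), maximizing over $\psi$ adds at most $\sqrt{2\tau L}$. By (a), the words outside $U$ contribute at most $P(p(S)>\tau)+\delta$. The last term accounts for the Poisson sample size. ∎

We can now combine the two theorems. For $\phi$-generic sources, $n\ge L^3$ and $0<\varepsilon<1$,

$$P\big(p(S)\ge Rn^{-1/3}\big)-\varepsilon\ \le\ A_n\ \le\ P\big(p(S)>\varepsilon^2n^{-1/3}\big)+5\varepsilon+e^{-n/4},$$

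where $R=\big(K\phi(d\Gamma\ln n)^4/\varepsilon\big)^{2/3}$. Up to these factors in the cutoff, the best accuracy is the total probability of the words that are more likely than $n^{-1/3}$.

## 6. Separation Thresholds

### 6.1 Many Sources

In the *many-source regime*, $q$ is fixed and $d\to\infty$. The sources are $\phi$-generic, and both $\phi$ and the ratio between any two probabilities of one source are at most polynomial in $d$. We write $H$ and $V$ for the mean and variance of $-\ln\bar p(S)$ under $\bar p$, and we assume that $H=\Omega(d)$.

For fixed $q$, the mean and variance of $-\ln\pi_j(S_j)$ have bounded gradients in $\theta$. Hence another realization changes $H$ and $V$ by only $O(1)$.

The variables $-\ln\pi_j(S_j)$ are nonnegative and satisfy $\mathbb E\,\pi_j(S_j)^{-1/2}\le\sqrt q$. They are therefore uniformly sub-exponential. For every realization, every set $J$ of sources and every fixed $\varepsilon>0$, Bernstein's inequality gives

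$$P\big(|\ln p(S_J)+H(S_J)|>\varepsilon d\big)\le e^{-\Omega(d)}. \tag{2}$$

**Corollary 1.** *In the many-source regime, for every fixed $\eta\in(0,1)$,*

$$A_n\ge1-e^{-\Omega(d)}\ \text{ if } n\ge e^{(3+\eta)H},\qquad A_n\le e^{-\Omega(d)}\ \text{ if } n\le e^{(3-\eta)H}.$$

*If also $V=\Omega(d)$ and $\ln n=3H+3z\sqrt V+o(\sqrt d)$, then $A_n\to\Phi(z)$, where $\Phi$ is the standard normal distribution function.*

**Proof.** By monotonicity we may take $n=e^{(3\pm\eta)H}$, up to rounding. Let $\tau=e^{-(1\pm\eta/4)H}$, so that $n\tau^3=e^{\pm\eta H/4}$. The first two claims follow from Theorems 1 and 2 and from (2).

For the last claim, use $\tau=n^{-1/3}e^{d^{1/4}}$ in Theorem 1 and $\tau=n^{-1/3}e^{-d^{1/4}}$ in Theorem 2. All the error terms vanish. By the Berry–Esseen theorem, both main terms tend to $\Phi(z)$. ∎

For example, $d$ nearly fair generic bits require $8^{d(1+o(1))}$ samples, although there are only $2^d$ words.

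### 6.2 Large Alphabets

We next draw each source law from the uniform distribution on the simplex, which is the prior used in the average-case analysis of Painsky (2016).

**Corollary 2.** *Fix $d\ge2$, let $q\to\infty$, and put $m=q^d$. Let $\pi_1,\dots,\pi_d$ be independent and uniform on the simplex. Then $A_n\to0$ if $n=o(m^3)$, and $A_n\to1$ if $n\ge m^3\ln^{11}m$.*

**Proof.** The variables $\pi_j(S_j)$ are independent with law $\mathrm{Beta}(2,q-1)$. Hence $m\,p(S)$ converges in distribution to a product of $d$ independent $\mathrm{Gamma}(2)$ variables.

For the first claim we may assume that $n\to\infty$. Use Theorem 2 with $\tau=1/(\varepsilon m)$, note that $L=o(m)$, and let $\varepsilon\to0$.

For the second claim we may take $n=\lceil m^3\ln^{11}m\rceil$. Write $\pi_j(a)\propto e^{\theta_{j,a}}$, where the $e^{\theta_{j,a}}$ are independent standard exponential variables. With probability tending to one, every leader has $e^{\theta_{j,a}}\in[\frac12\ln q,\,2\ln q]$.

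Condition on values of all the $\lfloor d\theta_{j,a}\rfloor$ that are compatible with this event. The coordinates remain independent, and $\Gamma=O(1)$. On the resulting intervals, the density $e^{\theta-e^\theta}$ has logarithmic derivative $O(\ln q)$. The sources are therefore conditionally $O(\ln q)$-generic. With $\tau=\varepsilon/m$, the error term in Theorem 1 is $O(\varepsilon^{-3/2}\ln^{-1/2}m)$. Now let $q\to\infty$ and then $\varepsilon\to0$. ∎

## 7. Independence Versus Separation

We return to the many-source regime. Corollary 1 concerns the recovery of all the sources together, so a learner below the threshold might still recover most of them. We show that it cannot.

Define

$$\mathcal I(g)=\sum_{j=1}^d\max_i I(Y_i;S_j),$$

where the mutual informations are computed with $p$, $f$ and $g$ fixed. For $n\ge e^{(3+\eta)H}$, Corollary 1 and Fano's inequality give a learner with $\mathbb E\,\mathcal I(g)=H-O(1)$, which is linear in $d$.

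**Theorem 3.** *In the many-source regime, fix $\eta\in(0,1)$ and let $n\le e^{(3-\eta)H}$. For uniformly random $f$, every learner, even one that knows $p$, has*

$$\mathbb E\,\mathcal I(g)=O(\ln d).$$

**Proof.** We may take $n=\lfloor e^{(3-\eta)H}\rfloor$. Let $\tau=e^{-(1-\eta/4)H}$, and bin the words by

$$B(s)=\lfloor\ln p(s)/\tau\rfloor.$$

We first show that the learner knows essentially only $B(S)$, and then that $B(S)$ says little about individual sources.

*The learner knows only the bin.* Among the light words of a bin, $\sqrt{2np(s)}$ varies by at most $\sqrt{n\tau^3}\le e^{-\eta H/8}$. By Lemma 3(a) and (2), the words outside $U$ have expected total probability $e^{-\Omega(d)}$.

Consider the $d^2q^2$ functions $\xi(s,x)=\mathbf 1\{s_j=a,\ g_i(x)=b\}$. By Lemma 3(b),

$$\mathbb E[Z_\xi\mid\mathcal F]=\sum_B p\big(U_B\cap\{s_j=a\}\big)\,W_i(b\mid B),$$

where $W_i(b\mid B)$ is the fraction of the $x\in f(U_B)$ with $g_i(x)=b$. When $U_B$ is empty, we let $W_i(\cdot\mid B)$ be arbitrary.

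Apply Lemma 3(c) to these functions and their complements. The law of $(S_j,Y_i)$ is then close to the law of the two ends of the Markov chain $S_j\to B(S)\to\tilde Y_i$, whose last step is $W_i$. The largest $\ell_1$ error over $i,j$ has expectation $e^{-\Omega(d)}$.

On a fixed alphabet, an $\ell_1$ error of $\varepsilon$ changes an entropy by $O(\sqrt\varepsilon)$. The data processing inequality therefore gives

$$\mathbb E\,\mathcal I(g)\le\mathbb E\sum_jI\big(S_j;B(S)\big)+o(1). \tag{3}$$

*The bin hides the sources.* Partition the sources into $O(1)$ sets $J$, each with $|J|\ln q\le\eta H/8$. Since the sources are independent,

$$\sum_{j\in J}I(S_j;B)\le I(S_J;B)=H(B)-H(B\mid S_J).$$

The values of $\ln p(s)$ lie in an interval of length $O(d\ln d)$. Hence $H(B)\le\ln(1/\tau)+O(\ln d)$.

For a value $t$ of $S_{J^c}$, with marginal probability $p(t)$, let

$$\mu(t)=\sum_{t'}p(t')\,\mathbf 1\{|\ln p(t')-\ln p(t)|\le\tau\}.$$

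Given $S_J$, the bin that contains $S$ has conditional probability at most $\mu(S_{J^c})$. Thus $H(B\mid S_J)\ge-\sum_tp(t)\ln\mu(t)$, and

$$I(S_J;B)\le O(\ln d)+\sum_tp(t)\ln\big(1+\mu(t)/\tau\big).$$

For $t'\ne t$, the difference $\ln p(t')-\ln p(t)$ is a nonempty signed sum of distinct coordinates of $\theta$, so it has density at most $\phi$. By (1), $\mathbb E\mu(t)\le e^2(\bar p(t)+2\phi\tau)$. Using (1) again, and then Jensen's inequality,

$$\mathbb E\,I(S_J;B)\le O(\ln d)+e^2\sum_t\bar p(t)\ln\big(1+e^2\bar p(t)/\tau+2e^2\phi\big).$$

Under $\bar p$, the entropy of $S_{J^c}$ is at least $(1-\eta/8)H$. By (2), $\bar p(t)\le\tau$ outside a set of probability $e^{-\Omega(d)}$. The logarithm is $O(\ln d)$ outside that set and $O(d)$ on it. Hence $\mathbb E\,I(S_J;B)=O(\ln d)$. Summing over the $O(1)$ sets $J$ and using (3) proves the theorem. ∎

In contrast, independence takes far fewer samples.

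**Proposition 1.** *In the many-source regime, fix $\eta>0$ and let $n\ge e^{(1+\eta)H}$. Let $g$ minimize the empirical sum of marginal entropies. Then $\mathbb E\,C(Y)\le e^{-\Omega(d)}$ for every $f$.*

**Proof.** Let $D$ be the $\ell_1$ distance between the empirical and true laws of $X$, and let $\tau=e^{-(1+\eta/2)H}$. By (2),

$$\mathbb E D\le\mathbb E\sum_s\min\Big\{2p(s),\sqrt{p(s)/n}\Big\}\le2P\big(p(S)<\tau\big)+(n\tau)^{-1/2}\le e^{-\Omega(d)}.$$

For all permutations simultaneously, the empirical and true sums of marginal entropies differ by $O(d\sqrt D)$. The permutation $f^{-1}$ has true sum $H(X)$. The empirical minimizer therefore has $C(Y)=O(d\sqrt D)$. ∎

This means that throughout the range $e^{(1+\eta)H}\le n\le e^{(3-\eta)H}$, generalized ICA succeeds by its own criterion. Its components are almost exactly independent, even on fresh data. Yet for a typical mixture, all but a vanishing fraction of the sources are nearly independent of every one of these components.

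## 8. Discussion

Generic independent sources over a finite alphabet can be separated from an arbitrary invertible mixture, and the cost is cubic in the number of typical words. A blind, nearly linear time algorithm attains this cost. For many sources, knowing their distributions changes neither the exponent nor the Gaussian window.

The two uses of generalized ICA thus have different sample requirements. Component-wise compression needs only a small total correlation, for which about $e^{H}$ samples suffice. Interpreting the components as the sources requires $e^{3H}$.

Several questions remain open. We have not optimized the polynomial factors in Theorem 1, and its guarantee weakens when the leaders of a source differ greatly in probability. We also do not know whether minimizing the empirical total correlation itself achieves separation at $e^{3H}$ samples.

## Appendix

Ranks depend on $\theta$, so we cannot treat the leaders as fixed symbols when we average over $\theta$. In the union bounds below, words are therefore indexed by the original names of their symbols.

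Let $e_{j,a}$ be the coordinate vector of $\theta_{j,a}$, and put $\chi(s)=\sum_je_{j,s_j}$. Then $\ell(s')-\ell(s)=\langle\chi(s)-\chi(s'),\theta\rangle$.

### A. Proof of Lemma 1

Let $\Lambda$ be the ordered list of the names of all the leaders. The word $s$ and the list $\Lambda$ determine the $O(dr)$ probes. Suppose that $p(s)\ge\tau$. Every probe then has probability at least $\tau/\Gamma$, so any word $s'$ that violates the cleanliness of a probe $t$ lies in $\mathcal W$.

Such a violation reads $|\langle v,\theta\rangle|\le\Delta$, where

$$v=\chi(s')-\chi(t)+\begin{cases}0&\text{in case (i),}\\ e_{j,i}-e_{j,0}&\text{in case (ii),}\\ e_{j,0}-e_{j,1}&\text{in case (iii).}\end{cases}$$

Here $0$, $1$ and $i$ denote leaders by rank. For given $s,s',\Lambda$ there are $O(d^2r^2)$ such integer vectors.

Call the violation *visible* if $v$ is nonzero at some coordinate $(h,s'_h)$. A violation of (i) is always visible. In an invisible violation of (ii) or (iii), the words $s'$ and $t$ agree outside position $j$, and there are only the following possibilities.

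- In case (ii), $s'_j\in\{t_j,0\}$. Then $w_{j,i}\le\Delta$ or $|w_{j,i}-w_{j,t_j}|\le\Delta$, so the probe $[j,i]$ violates (i).
- In case (iii), $s'_j\in\{t_j,1\}$. Then $w_{j,1}\le\Delta$ or $w_{j,t_j}\le\Delta$, so the probe $[j,0]$ violates (i).

It is therefore enough to bound the probability of a visible violation.

Fix $s'\in\mathcal W$ and $h$, and condition on all coordinates of $\theta$ except $\theta_{h,s'_h}$. As this coordinate varies, $\Lambda$ takes at most $r+2$ values. This leaves $O(d^2r^3)$ vectors $v$. Each one that is nonzero at $(h,s'_h)$ satisfies $|\langle v,\theta\rangle|\le\Delta$ with probability at most $2\phi\Delta$. Summing over the at most $dN$ pairs $(s',h)$ gives $O(d^3r^3\kappa)$. ∎

### B. Proof of Lemma 2

The claim is vacuous if $r=q-1$, so let $r=2k$ with $k=\lceil\log_2n\rceil$. Suppose that it fails for $j,s,s^1,\dots,s^r$. We extract $k$ linearly independent coincidences.

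Form a multigraph on the symbols of source $j$, with an edge $\{i,s^i_j\}$ for each $i=1,\dots,r$. Merge the symbols $0$ and $s_j$ into one vertex $*$. There are no loops, because $s^i_j\ne i$ and $i\notin\{0,s_j\}$.

Take a spanning forest and discard isolated vertices. Root each tree at $*$ if it contains $*$, and at a leader otherwise. None of the vertices $1,\dots,r$ is isolated, so the forest has at least $k$ edges.

Keep the first $k$ edges in breadth-first order. Let $c_1,\dots,c_k$ be their child endpoints, which we call *pivots*, and let $b_1,\dots,b_k$ be the symbols at their other ends. The pivots are distinct and differ from $0$ and $s_j$. Each $b_l$ is an earlier pivot, the symbol $s_j$, or a leader that is not a pivot.

If the $l$-th edge comes from $s^i$, let $t^l$ be the word $s^i$ with its $j$-th symbol replaced by $c_l$. Either nothing changes or a leader is inserted. Hence $p(t^l)\ge\tau_1/\Gamma$, and so $t^l\in\mathcal W$. The inequality for $s^i$ becomes

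$$\Big|\pm(\theta_{j,c_l}-\theta_{j,b_l})+\theta_{j,0}+\sum_{h\ne j}\theta_{h,t^l_h}-\langle\chi(s),\theta\rangle\Big|\le\Delta. \tag{4}$$

We now take a union bound. There are at most $dN^{k+1}$ choices of $j,s,t^1,\dots,t^k$, and each choice fixes the names of the pivots. Condition on all coordinates of $\theta$ other than those of the pivots.

On the event in question, the symbol $0$ is the most likely non-pivot symbol of source $j$, and any non-pivot leader is among the $r+1$ most likely non-pivot symbols. So $\theta_{j,0}$ is determined, each $b_l$ has at most $k+r+1\le2r$ possible values, and each sign has two.

Once these choices are made, (4) confines $\theta_{j,c_l}$ to an interval of length $2\Delta$ that depends only on the earlier pivots. The $k$ inequalities thus hold together with probability at most $(2\phi\Delta)^k$. The total probability of failure is at most

$$dN^{k+1}(4r)^k(2\phi\Delta)^k=dN(8r\kappa)^k\le dN2^{-k}\le dN/n\le\kappa.\qquad∎$$
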